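# An Alon–Boppana theorem for empirical kernel matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which kernel produces the empirical kernel matrix of smallest operator norm, given the size of its entries. For every symmetric kernel and every data distribution, we show that the spectrum has width at least $4-o(1)$ times the root mean square length of the off-diagonal rows. Thus no kernel does better than a Wigner matrix. The error term is uniform over all kernels, no moment assumption is needed, and the bound survives data-dependent perturbations of rank $o(n)$. A refinement bounds the logarithmic capacity of the limiting spectrum. We also determine the cases of equality. The extremal spectra are exactly the mixtures of rescaled Marchenko–Pastur laws, and an extremal matrix with zero diagonal obeys the semicircle law. Extremal kernels are characterized by an approximate form of the Gegenbauer correlation identity.

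## 1 Introduction

Analyses of kernel methods in high dimensions often begin by writing the kernel matrix as a low-rank matrix, plus a multiple of the identity, plus a remainder [9, 11]. The remainder must then be controlled in operator norm, although its entries are dependent. Kaushik, Romberg and Muthukumar [14] showed how to do this for general kernels $k$, using the *correlation kernel*
$$G(x,y)=\mathbb E_{x'}[k(x,x')k(x',y)].$$
Their lower bound [14, Theorem 2] compares the norm of the off-diagonal part with $(\sum_{i>1}G(x_i,x_i))^{1/2}$, the typical length of a row, up to an unspecified constant.

A bound over all kernels raises an extremal question: *for a given row length, which kernel has the smallest norm?* The ratio of norm to root mean square row length is at least $1$ for every matrix. It equals $1$ for a conference matrix and tends to $2$ for a Wigner matrix. A kernel may depend on the sample size and encode any algebraic structure, including that of a conference matrix. One might therefore expect some kernel to beat independent entries. We show that none does, and we identify the kernels that tie.

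**Contributions:**

**(1)** Theorem 1 bounds the width of the spectrum of an arbitrary kernel matrix from below, with the optimal constant. It holds simultaneously for all low-rank corrections of the matrix.

**(2)** Theorem 2 replaces the width by the logarithmic capacity of the support. This excludes, for example, a bulk made of a few tight clusters, unless the bulk is essentially diagonal.

**(3)** We find the optimal constant in the row-length bound of [14], in mean square (Corollary 1). We also obtain a sharp bound for small random principal submatrices of any symmetric matrix (Corollary 2).

**(4)** We classify the extremal spectra (Theorem 3) and, under boundedness conditions, the extremal kernels (Theorem 4). In [14], the proportionality of $G$ and $k$ for Gegenbauer kernels is a tool for closing an upper bound. An approximate version of it turns out to be *necessary* for extremality.

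**Partial progress:** Our error term is $(\log\log n)^2/\log n$, which we do not expect to be optimal. The proof uses real symmetry and does not cover complex Hermitian kernels.

### 1.1 Related work

**Spectra of kernel matrices:** Limiting laws and spectral edges are known for inner-product kernels on Gaussian or product data [7, 8, 10, 15], and for Gram matrices under concentration of projections or quadratic forms [6, 17]. The general method of [14], sharpened in [18], does not track constants. The sharp inequalities of [2, 5] concern Gaussian matrices and independent sums, under smallness conditions that we do not impose.

**Universal lower bounds:** The model for our result is the Alon–Boppana theorem for regular graphs [19]. Srivastava and Trevisan [22] proved a version for nonnegatively weighted graphs of large girth. Kernel matrices are dense and signed, so different paths can cancel, and this is the main difficulty here. Theorem 3 is analogous to the theorem that Ramanujan graphs are locally tree-like [1]. The closest result for dense matrices that we know of is the erasure Welch bound of Haikin, Zamir and Gavish [13]. It bounds the moments of orders two to four of a random subframe, which do not suffice to locate the edge. Norms of random submatrices are estimated, without sharp constants, in [21].

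**Fock space methods:** We use the classical Charlier expansion and the Mecke and Mehler formulas for Poisson variables [16], written in Bargmann's holomorphic representation [4]. Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [3] recently used creation and annihilation operators to prove upper bounds for Gaussian matrices. Our main new ingredient is a differential inequality that bounds powers of the creation operator from below.

### 1.2 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_q}$ for the operator, Frobenius and Schatten norms. The diagonal part, off-diagonal part and entrywise square of $M$ are $\operatorname{diag}M$, $\operatorname{diag}^\perp M$ and $M^{\odot2}$. For a symmetric $n\times n$ matrix $H$, set
$$\operatorname{sp}(H)=\lambda_{\max}(H)-\lambda_{\min}(H),\qquad \sigma(H)=n^{-1/2}\|\operatorname{diag}^\perp H\|_F .$$
Let $\varepsilon(x)=(\log\log x)^2/\log x$. The constants $C,c>0$, and those implied by $\lesssim$, are universal unless stated otherwise.

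## 2 Main result

Let $x_1,\dots,x_n$ be i.i.d. points of any probability space. A *kernel matrix* is a matrix $K$ with
$$K_{ij}=k(x_i,x_j)\quad(i\ne j),\qquad K_{ii}=h(x_i),$$
where $k,h$ are real and measurable and $k$ is symmetric. The space and both functions may depend on $n$. We write $\bar\nu$ for the expected empirical spectral distribution of $K$.

**Theorem 1 (Universal lower bound).** *Let $K$ be any kernel matrix and let $1\le r\le n/C$. With probability at least $1-e^{-\sqrt n}$, every symmetric $H$ with $\operatorname{rank}(K-H)\le r$ satisfies*
$$\operatorname{sp}(H)\ \ge\ \big(4-C\varepsilon(n/r)\big)\,\sigma(H).$$

In particular, on this event,
$$\|K-L-\gamma I\|\ge\big(2-C\varepsilon(n/r)\big)\,\sigma(K-L)$$
for all $\gamma\in\mathbb R$ and all symmetric $L$ of rank at most $r$.

The constant is optimal. Take $h=0$ and $k(x,y)=\langle x,y\rangle/\sqrt d$ on $\{\pm1\}^d$. As $d\to\infty$, the matrix $K$ converges in law to a Gaussian Wigner matrix with zero diagonal.

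The proof compares two estimates for a monic polynomial of the matrix. A narrow spectrum makes a Chebyshev polynomial small. On the other hand, the top-order chaos component is the same for all monic polynomials of a given degree, and we show that these components cannot all be small.

*Proof.* Fix a smooth, compactly supported $\psi$ with $\psi(t)=t$ on $[-2,2]$ and $|\psi|\le3$.

**Reducing to a bounded model:** A *$b$-bounded model* is a random symmetric $N\times N$ matrix $A$, with $\rho:=n/N\le1$, such that almost surely
$$\max_{x,y}|A_{xy}|\le b,\qquad \max_x\ \rho\sum_yA_{xy}^2\le b^2,\qquad \rho\|A\|\le b .$$
Independently of $A$, draw $m\sim\mathrm{Poisson}(n)$ and i.i.d. uniform labels $w_1,w_2,\ldots\in[N]$. Let $\Pi$ be the $m\times N$ matrix with rows $e_{w_i}^\top$, and put $K'=\Pi A\Pi^\top$. The multiplicities $\xi_x=\#\{i\le m:w_i=x\}$ are independent $\mathrm{Poisson}(\rho)$ variables. Define a probability measure $\nu_A$ by
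$$\int g\,d\nu_A=n^{-1}\,\mathbb E\operatorname{tr}\big(\Pi^\top g(K')\Pi\big).$$

Suppose that $\Omega\subset[-2,2]$ is compact and
$$\bar\nu(\mathbb R\setminus\Omega)\le\eta,\qquad n^{-1/2}\le\eta\le1/27. \tag{1}$$
We claim that there is a $9$-bounded model with $\rho\le3\eta^{1/3}$ such that
$$A_{xx}\overset d=\psi(K)_{11},\qquad A_{xy}\overset d=\psi(K)_{12}\quad(x\neq y), \tag{2}$$
$$|\nu_A(J)-\bar\nu(J)|\lesssim\eta^{1/3}\quad\text{for every interval }J. \tag{3}$$

Draw $L=\lceil\eta^{-1/3}\rceil$ groups of $\lfloor n/2\rfloor$ independent data points. Let $K_N$ be the kernel matrix of all $N=L\lfloor n/2\rfloor$ points. Two distinct groups $s,t$, with one extra point if $n$ is odd, give a copy $K^{\{s,t\}}$ of $K$. Let the $(s,t)$ block of $A$ be the corresponding block of $\psi(K^{\{s,t\}})$. Take the $(s,s)$ block from $\psi(K^{\{s,t\}})$ for one fixed $t\ne s$.

Every block has norm at most $3$, and $\rho\le3/L$, so the model is $9$-bounded. Exchangeability gives (2). By (1), each block of $K_N-A$ has expected rank at most $\eta n$. Hence
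$$\mathbb E\operatorname{rank}(K_N-A)\le L^2\eta n\lesssim\eta^{1/3}n .$$

For $i\le n$, put $w_i'=w_i$ if $w_i\notin\{w_1',\dots,w_{i-1}'\}$, and otherwise choose $w_i'$ uniformly among the unused labels. Then $\mathbb P(w_i'\ne w_i)\le\rho$, and the submatrix $K''$ of $K_N$ on $w_1',\dots,w_n'$ has the law of $K$. After padding with zeros to a common size,
$$\operatorname{rank}(K'-K'')\le\operatorname{rank}(K_N-A)+2\#\{i:w_i'\ne w_i\}+2|m-n| .$$
The right side has mean $O(\eta^{1/3}n)$. By interlacing, the expected eigenvalue counts of $K'$ and $K$ in $J$ differ by $O(\eta^{1/3}n)$. Finally,
$$\mathbb E\|\Pi\Pi^\top-I\|_{S_1}=2\sum_x\mathbb E(\xi_x-1)_+\le\rho n,$$
so $n\nu_A(J)$ is within $\rho n$ of the expected count for $K'$. This proves (3).

**Representing the model on polynomials:** Consider any $b$-bounded model. Let $z_1,\dots,z_N$ be independent standard complex Gaussians, and set
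$$Z=\operatorname{diag}(z_1,\dots,z_N),\qquad \Gamma=\sqrt\rho\,A,\qquad \Theta=\operatorname{diag}A .$$
We work with $N\times N$ matrices $V(z)$ of polynomials in $z$, whose real coefficients may depend on $A$. Their inner product is $\langle U,V\rangle=N^{-1}\mathbb E\operatorname{tr}(U^*V)$, with norm $\|\cdot\|_2$.

Let $v_{xw}(\xi)$ be the image of $V_{xw}$ under the Charlier isometry of Lemma 2. Let $\widehat V$ be the $m\times N$ matrix whose $i$-th row is row $w_i$ of $v(\xi-e_{w_i})$. Then $\widehat I=\Pi$. The Mecke identity $\mathbb E[\xi_xg(\xi-e_x)]=\rho\,\mathbb Eg(\xi)$ gives
$$\langle U,V\rangle=n^{-1}\,\mathbb E\operatorname{tr}(\widehat U^\top\widehat V).$$
Multiplication of $\widehat V$ by $K'$ replaces $v_{xw}(\xi)$ with
$$A_{xx}v_{xw}(\xi)+\sum_yA_{xy}\,\xi_y\,v_{yw}(\xi-e_y+e_x).$$
By Lemma 2, $K'\widehat V=\widehat{\mathcal KV}$, where
$$(\mathcal KV)_{xw}=A_{xx}V_{xw}+\sum_yA_{xy}(\sqrt\rho+z_y)(\sqrt\rho+\partial_x)V_{yw}.$$
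Thus $\mathcal K=B+D+B^*$, with
$$BV=\Gamma ZV,\qquad (B^*V)_{xw}=\partial_x(\Gamma V)_{xw},$$
$$(DV)_{xw}=\big((\Theta+\rho A)V\big)_{xw}+\sum_yA_{xy}z_y\partial_xV_{yw}.$$
The operator $B$ raises the degree by one, $B^*$ lowers it by one, and $D$ preserves it.

Suppose that $V$ has degree at most $p$. Cauchy–Schwarz and Lemma 1(a) give $\|B^*V\|_2\le b\sqrt p\,\|V\|_2$. By duality, $\|BV\|_2\le b\sqrt{p+1}\,\|V\|_2$. Pairing the last term of $DV$ with $U$ of degree at most $p$ gives
$$N^{-1}\Big|\sum_{x,y,w}\mathbb E\,A_{xy}\overline{\partial_yU_{xw}}\,\partial_xV_{yw}\Big|\le bp\,\|U\|_2\|V\|_2 .$$
Altogether,
$$\|\mathcal KV\|_2\le4b(p+1)\|V\|_2 . \tag{4}$$

Define
$$F_p=\Gamma(Z\Gamma)^p,\qquad a_p=\|F_p\|_2^2 .$$
If $Q$ is a real monic polynomial of degree $p+1$, the top-degree part of $Q(\mathcal K)I$ is $B^{p+1}I=F_pZ$. Lemma 1(a) therefore gives
$$\int Q^2\,d\nu_A=\|Q(\mathcal K)I\|_2^2\ \ge\ a_p . \tag{5}$$

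**Bounding the growth of $a_p$:** Suppose that $\ell\ge2$, $M\ge1$, and $a_p\le M$ for $p\le2\ell+1$. We claim that $f(t)=\sum_{p\le2\ell+1}a_pt^p$ satisfies
$$\sqrt{f'(t)}\ \ge\ f(t)-4M\ell^2t^{\ell/2},\qquad0\le t\le1. \tag{6}$$

The matrices $F_j$ satisfy $F_j^\top=F_j$. With $u_{j,x}=F_je_x$, the product rule therefore reads
$$\partial_xF_{p+1}=\sum_{j+s=p}u_{j,x}u_{s,x}^\top .$$
By Lemma 1(a),
$$f'(t)=\frac1N\sum_x\mathbb E\Big\|\sum_{j+s\le2\ell}t^{(j+s)/2}u_{j,x}u_{s,x}^\top\Big\|_F^2 .$$
By Jensen's inequality, $\sqrt{f'(t)}$ is at least the same average of the unsquared norm.

The terms with $j,s\le\ell$ sum to $uu^\top$, where $u=\sum_{j\le\ell}t^{j/2}u_{j,x}$. Since $\|uu^\top\|_F=\|u\|^2$, the average norm of this part is $\sum_{j\le\ell}a_jt^j$. This is at least $f(t)-M(\ell+1)t^{\ell/2}$. There are $\ell(\ell+1)$ other terms, and each has average norm at most $t^{\ell/2}\sqrt{a_ja_s}\le Mt^{\ell/2}$. The triangle inequality proves (6).

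Put $t_0=(4M\ell^3)^{-2/\ell}$. If $a_0\ge1$, then (6) gives $f'\ge(1-1/\ell)^2f^2$ on $[0,t_0]$. Integrating $f'/f^2$ yields $1/a_0\ge(1-1/\ell)^2t_0$, an inequality that is trivial if $a_0<1$. After replacing $\Gamma$ by $\Gamma/\tau$, we have shown for every $\tau>0$ that
$$a_p\le M\tau^{2p+2}\ \text{ for all }p\le2\ell+1\quad\Longrightarrow\quad\sqrt{a_0}\le\frac{\ell}{\ell-1}(4M\ell^3)^{1/\ell}\,\tau. \tag{7}$$

**Combining the estimates:** Assume (1) and use the model constructed above. Since $a_0=\rho N^{-1}\mathbb E\|A\|_F^2$, (2) gives
$$\mathbb E\sigma(\psi(K))^2\le a_0\le\mathbb E\sigma(\psi(K))^2+C(\rho+1/n). \tag{8}$$

Let $Q$ be monic of degree $p+1$ with all roots in $[-2,2]$. The set $\{|Q|>\sup_\Omega|Q|\}$ is disjoint from $\Omega$ and is a union of at most $p+2$ intervals. By (3), its $\nu_A$-measure is $O((p+1)\eta^{1/3})$. By (4),
$$\Big(\int Q^4d\nu_A\Big)^{1/2}\le38^{2p+2}(2p+2)!.$$
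Hence (5) and Cauchy–Schwarz give
$$a_p\le\sup_\Omega Q^2+\eta^{1/6}\big(C(p+1)\big)^{2p+3}. \tag{9}$$

Take $\Omega=[-2,2]$ and the Chebyshev polynomials defined by $Q(2\cos\phi)=2\cos((p+1)\phi)$. For small $\eta$, choose $\ell=\lfloor c\log(1/\eta)/\log\log(1/\eta)\rfloor$. Then (9) gives $a_p\le5$ for $p\le2\ell+1$. By (7) and (8),
$$\mathbb E\sigma(\psi(K))^2\le1+C\varepsilon(1/\eta). \tag{10}$$

**Concluding the argument:** For large $x$, the function $\varepsilon$ is decreasing and $\varepsilon(x^{1/5})\le5\varepsilon(x)$. We may therefore assume $r\ge n^{4/5}$. Define the deterministic quantiles
$$\alpha=\inf\{t:\bar\nu(-\infty,t]\ge3r/n\},\qquad\beta=\sup\{t:\bar\nu[t,\infty)\ge3r/n\},$$
which satisfy $\alpha\le\beta$. By Lemma 3, outside an event of probability $4e^{-2n^{3/5}}$, the matrix $K$ has at least $2r$ eigenvalues in each of $(-\infty,\alpha]$ and $[\beta,\infty)$, and at most $8r$ outside $[\alpha,\beta]$. By interlacing, every $H$ in the theorem then has $\lambda_{\min}(H)\le\alpha$ and $\lambda_{\max}(H)\ge\beta$.

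If $\alpha=\beta$, then $H-\alpha I$ has rank at most $9r$ and norm at most $\operatorname{sp}(H)$. Thus $\sigma(H)\le3\sqrt{r/n}\,\operatorname{sp}(H)$, which suffices.

Otherwise, an affine change of $K$ and $H$ lets us assume $[\alpha,\beta]=[-2,2]$. Then (1) holds with $\eta=6r/n$. By (10) and Lemma 3,
$$\sigma(\psi(K))\le1+C\varepsilon(n/r)$$
outside a further event of probability $e^{-cn^{3/5}}$. We have $\operatorname{sp}(H)\ge4$, and $H-\psi(K)$ has rank at most $9r$ and norm at most $2\operatorname{sp}(H)$. Therefore
$$\sigma(H)\le\sigma(\psi(K))+6\sqrt{r/n}\,\operatorname{sp}(H)\le\big(\tfrac14+C\varepsilon(n/r)\big)\operatorname{sp}(H).$$
The failure probabilities sum to at most $e^{-\sqrt n}$ for $n\ge C$. ∎

### 2.1 Capacity bound

The same argument detects gaps in the spectrum. We use the following facts about the logarithmic capacity of a compact set $\Omega\subset\mathbb R$ [20, Chapter 5]. The least supremum norm on $\Omega$ of a monic polynomial of degree $p$ is $(\operatorname{cap}\Omega+o(1))^p$, and the roots may be taken in the convex hull of $\Omega$. Capacity is continuous along decreasing sequences of compact sets. The capacity of an interval is a quarter of its length.

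A *bulk* of a sequence of kernel matrices $K_n$ is a sequence of random symmetric matrices $H_n$ with $\|H_n\|$ bounded by a constant and $\mathbb E\operatorname{rank}(K_n-H_n)=o(n)$.

**Theorem 2 (Capacity bound).** *If $H_n$ is a bulk of $K_n$ and $\bar\nu_n\to\nu$ weakly, then*
$$\limsup_{n\to\infty}\mathbb E\sigma(H_n)^2\le\operatorname{cap}(\operatorname{supp}\nu)^2 .$$

For uniformly bounded kernel matrices with zero diagonal, this reads $\operatorname{Var}(\nu)\le\operatorname{cap}(\operatorname{supp}\nu)^2$. Their limiting law therefore cannot be uniform, arcsine or Kesten–McKay. It can have finite support only if it is $\delta_0$.

*Proof.* Rescale so that $\|H_n\|\le1$. Let $\Omega$ be the closed $\delta$-neighborhood of $\operatorname{supp}\nu$, with $0<\delta<1$. Then (1) holds with $\eta\to0$. The matrix $H_n-\psi(K_n)$ has bounded norm and expected rank $o(n)$, so
$$n^{-1}\mathbb E\|H_n-\psi(K_n)\|_F^2\to0. \tag{11}$$
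Fix $\tau>\operatorname{cap}\Omega$. By (9), there is an $M=M(\Omega,\tau)$ such that, for each fixed $p$, we have $a_p\le M\tau^{2p+2}$ for all large $n$. Apply (7), (8) and (11), and let $n\to\infty$ and then $\ell\to\infty$. This gives $\limsup\mathbb E\sigma(H_n)^2\le\tau^2$. Finally let $\tau\downarrow\operatorname{cap}\Omega$ and $\delta\downarrow0$. ∎

## 3 Applications of Theorem 1

### 3.1 The optimal constant in the row-length bound

**Corollary 1.** *For $n\ge C$ and every square-integrable symmetric kernel,*
$$\mathbb E\|\operatorname{diag}^\perp K\|^2\ \ge\ \big(4-C\varepsilon(n)\big)\,\mathbb E\sum_{i>1}G(x_i,x_i).$$

The Wigner example shows that $4$ is optimal. The bound in [14, Theorem 2] is stated for the mean, but the mean square is needed to cover very sparse kernels. Indeed, take $k((s,u),(s',u'))=ss'\mathbf 1\{u=u'\}$ with uniform data on $\{\pm1\}\times[d]$. Then $G(x,x)=1/d$, while $\mathbb E\|\operatorname{diag}^\perp K\|\le n^2/d$. This is much smaller than $\sqrt{n/d}$ when $d\gg n^3$.

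*Proof.* Take $h=0$, and let $K^\circ$ be the kernel matrix of $x_3,\dots,x_n$. Let $\mathcal G$ be the event that the inequality of Theorem 1, with $r=1$, holds for $H=K^\circ$. We have
$$\|K^\circ\|\le\|K\|,\qquad \sigma(K)^2\le\sigma(K^\circ)^2+4\|K\|^2/n.$$
Thus $\mathcal G$ is contained in the permutation-invariant event $\mathcal A=\{\|K\|^2\ge(4-C\varepsilon(n))\sigma(K)^2\}$. Since $\mathcal G$ is independent of $(x_1,x_2)$,
$$\mathbb E[\sigma(K)^2\mathbf 1_{\mathcal A}]=(n-1)\,\mathbb E[k(x_1,x_2)^2\mathbf 1_{\mathcal A}]\ge(n-1)\,\mathbb EG(x_1,x_1)\,\mathbb P(\mathcal G).$$
The claim follows from $\mathbb P(\mathcal G)\ge1-e^{-\sqrt{n-2}}$. ∎

### 3.2 Random principal submatrices

**Corollary 2.** *Let $A$ be any real symmetric $N\times N$ matrix, and let $H$ be a uniformly random $n\times n$ principal submatrix. If $s=\min(n,N/n)\ge C$, then with probability at least $1-2e^{-\sqrt n}$,*
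$$\operatorname{sp}(H)\ge(4-C\varepsilon(s))\,\sigma(H).$$

For example, when $1\ll n\ll N$, almost all $n\times n$ principal submatrices of *any* symmetric sign matrix have norm at least $(2-o(1))\sqrt n$. By conditioning, the corollary also applies to the $n\times n$ corner of any infinite jointly exchangeable symmetric array.

*Proof.* Couple sampling with and without replacement through $w_i$ and $w_i'$, as above. The matrix $K=(A_{w_iw_j})_{i,j\le n}$ is a kernel matrix. The number of indices with $w_i\neq w_i'$ is dominated by a $\mathrm{Binomial}(n,n/N)$ variable. By Hoeffding's inequality, $\operatorname{rank}(K-H)\le2(n^2/N+n^{4/5})$ except with probability $e^{-2n^{3/5}}$. Apply Theorem 1. ∎

## 4 Extremal kernel matrices

We normalize the equality case of Theorem 1 so that the spectrum fills $[-2,2]$ and $\sigma\to1$. For $|\theta|\le1$, let
$$d\nu_\theta(t)=\frac{\sqrt{4-t^2}}{2\pi(1-\theta t+\theta^2)}\,dt,\qquad|t|<2 .$$
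Thus $\nu_0$ is the semicircle law. For $\theta\neq0$, the variable $1-\theta t+\theta^2$ under $\nu_\theta$ has the Marchenko–Pastur law with ratio $\theta^2$. The next theorem is proved in Appendix B.

**Theorem 3 (Extremal spectra).** *Let $H_n$ be a bulk of $K_n$ with $\|H_n\|\le2+o(1)$ and $\mathbb E\sigma(H_n)^2\to1$. Suppose that the expected empirical law of the diagonal entries of $H_n$ converges to $\mu$, as it always does along a subsequence. Then $\mu$ is supported in $[-1,1]$, and the empirical spectral distribution of $K_n$ converges weakly, in probability, to $\int\nu_\theta\,d\mu(\theta)$.*

*In particular, if $K_n$ has zero diagonal, and $\sigma(K_n)\to1$ and $\|K_n\|\to2$ in probability, then $K_n$ obeys the semicircle law.*

Every such mixture occurs. For $\mu=\sum_j\mu_j\delta_{\theta_j}$ with finitely many $\theta_j\ne0$, take a disjoint union of unit spheres of masses $\mu_j$ and dimensions $d_j\sim n\mu_j/\theta_j^2$. Put $k(x,y)=-\langle x,y\rangle/\theta_j$ and $h=\theta_j$ on the $j$-th sphere, and $k=0$ between spheres. The hypotheses then follow from the classical edge asymptotics for Wishart matrices. A diagonal argument gives general $\mu$.

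### 4.1 Characterization by the correlation kernel

Under boundedness conditions, extremality can be read off from $k$ and $G$. Let $T$ be the integral operator of $k$ on $L^2$ of the data distribution. The following theorem is proved in Appendix C.

**Theorem 4 (Extremal kernels).** *Suppose that $\sup|k|$, $\sup_xnG(x,x)$ and $n\|T\|$ are bounded uniformly in $n$, that $|h|\le1$, and that $n\mathbb Ek(x_1,x_2)^2\to1$. Then $\bar\nu_n(|t|>2+\delta)\to0$ for every $\delta>0$ if and only if*
$$n\,\mathbb Ek(x_1,x_2)^4\to0,\qquad\mathbb E\big(nG(x_1,x_1)-1\big)^2\to0,$$
$$n\,\mathbb E\big(nG(x_1,x_2)+h(x_1)k(x_1,x_2)\big)^2\to0 .$$

The first two conditions say that the entries are small and the rows have equal length. The third says that $G$ is approximately $-h/n$ times $k$. For a Gegenbauer kernel, $G$ is an exact multiple of $k$, which is the identity used in [11, 14].

## A Auxiliary Lemmas

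**Lemma 1 (Holomorphic Gaussian polynomials).** *Let $f,g$ be polynomials in $z$ of degree at most $p$.*

*(a) Homogeneous parts of different degrees are orthogonal, and $\partial_x$ is the adjoint of multiplication by $z_x$. Moreover, $\mathbb E|z_xf|^2\ge\mathbb E|f|^2$ and $\sum_x\mathbb E|\partial_xf|^2\le p\,\mathbb E|f|^2$. The last bound is an equality if $f$ is homogeneous of degree $p$.*

*(b) $\mathbb E\big|\sum c_{y_1\dots y_p}z_{y_1}\cdots z_{y_p}\big|^2\le p!\sum|c_{y_1\dots y_p}|^2$.*

*(c) $\mathbb E|fg|^2\le C_p\,\mathbb E|f|^2\,\mathbb E|g|^2$.*

*Proof.* The monomials are orthogonal with $\mathbb E|z^\alpha|^2=\alpha!$, which gives (a). The left side of (b) is $p!$ times the squared norm of the symmetrization of $c$. Part (c) follows from Cauchy–Schwarz and the hypercontractive inequality $\|f\|_{L^4}\le3^{p/2}\|f\|_{L^2}$. ∎

**Lemma 2 (Charlier isometry).** *Define $c_j$ by $\sum_jc_j(m)s^j/j!=e^{-\rho s}(1+s)^m$. The linear map $z^\alpha\mapsto\prod_x\rho^{-\alpha_x/2}c_{\alpha_x}(\xi_x)$ is an $L^2$ isometry. If it sends $f$ to $v$, then it sends:*

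- *$(1+\rho^{-1/2}\partial_x)f$ to $v(\xi+e_x)$;*
- *$(\rho+\sqrt\rho\,z_y)f$ to $\xi_yv(\xi-e_y)$;*
- *$f(tz)$, for $0<t\le1$, to $\mathbb E[v(\tilde\xi)\mid\xi]$. Here $\tilde\xi$ is obtained by keeping each point with probability $t$ and adding independent $\mathrm{Poisson}((1-t)\rho)$ multiplicities.*

*Proof.* Write $e_s(m)=e^{-\rho s}(1+s)^m$. Compare coefficients in
$$\mathbb E\,e_s(\xi_x)e_{s'}(\xi_x)=e^{\rho ss'},\qquad e_s(m+1)=(1+s)e_s(m),$$
$$m\,e_s(m-1)=(\partial_s+\rho)e_s(m),\qquad\mathbb E[e_s(\tilde\xi_x)\mid\xi]=e_{ts}(\xi_x).\qquad∎$$

**Lemma 3 (Concentration; cf. [12]).** *The number of eigenvalues of a kernel matrix $K$ in a fixed half-line exceeds its mean by $s$ with probability at most $e^{-2s^2/n}$, and likewise for the lower tail. The variable $\sigma(\psi(K))^2$ exceeds its mean by $s$ with probability at most $e^{-cns^2}$.*

*Proof.* We use McDiarmid's inequality. Let $\tilde K$ result from changing one data point. The two matrices share a principal minor of size $n-1$, so their counts differ by at most one.

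Write $\psi(t)=\sum_{j\in\mathbb Z}\gamma_ju(t)^j$, where $u(t)=(t-i)/(t+i)$. Smoothness gives $\sum|j\gamma_j|<\infty$. The unitaries $u(K)$ and $u(\tilde K)$ differ by a matrix of rank at most two. Hence
$$\|\psi(K)-\psi(\tilde K)\|_{S_1}\le4\sum|j\gamma_j|\lesssim1.$$
The change in $\sigma(\psi(K))^2$ is
$$n^{-1}\operatorname{tr}\Big[\operatorname{diag}^\perp\big(\psi(K)+\psi(\tilde K)\big)\,\big(\psi(K)-\psi(\tilde K)\big)\Big]=O(1/n).\qquad∎$$

## B Proof of Theorem 3

We first treat a sequence of $b$-bounded models with $\rho\to0$ and $a_0\to1$. Implied constants may now depend on $b$ and on fixed degrees. Write $U\approx V$ if $\|U-V\|_2\to0$, and set
$$W_p=(\Gamma Z)^p,\qquad Y=(\Theta+\rho A)\Gamma,\qquad\kappa=\frac\rho N\,\mathbb E\sum_{x,y}A_{xy}^4 .$$
Define the Chebyshev polynomials of the second kind by $P_0=1$, $P_1=t$ and $P_{p+1}=tP_p-P_{p-1}$. By (4), each moment of $\nu_A$ is bounded along the sequence.

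**Proposition 1.** *Consider the conditions*
$$\kappa\to0,\qquad\operatorname{diag}(\Gamma^2)\approx I,\qquad Y\approx0. \tag{12}$$

*(a) If (12) holds, then $\int P_p\,d\nu_A-N^{-1}\mathbb E\operatorname{tr}\Theta^p\to0$ for every $p$.*

*(b) If $\nu_A(|t|>2+\delta)\to0$ for every $\delta>0$, then (12) holds.*

### B.1 Proof of Proposition 1(a)

First assume only that $\kappa\to0$. Let $X$ be any real matrix depending on $A$, with $\|X\|\lesssim1$. We claim that
$$B^*XW_{p+1}\approx\operatorname{diag}(\Gamma X\Gamma)\,W_p,\qquad DW_p\approx(\Theta+\rho A)W_p. \tag{13}$$
By the product rule, the $(x,w)$ entry of each difference is
$$\sum_{j+s=p-1}(RZF_j)_{xx}(W_s)_{xw},$$
with $R=\Gamma X\Gamma$ and $R=A$, respectively. In both cases the entries of $R$ are $O(1)$ and $\|R\|_F^2\lesssim N/\rho$. For the first case, this uses that the rows of $\Gamma$ have length at most $b$ and that $\|\Gamma\|^2\le b^2/\rho$.

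The symmetric matrix $S=\Gamma^{\odot2}$ has row sums at most $b^2$, so $\|S\|\le b^2$. Lemma 1(b) gives $\sum_w\mathbb E_z|(W_s)_{xw}|^2\lesssim1$ for every $x$. It also gives
$$\sum_x\mathbb E_z|(RZF_j)_{xx}|^2\lesssim\operatorname{tr}(R^{\odot2}S^{j+1})\lesssim\|R^{\odot2}\|_F\|S\|_F\lesssim\Big(N\rho\sum_{x,y}A_{xy}^4\Big)^{1/2}.$$
By Lemma 1(c), both differences have squared norm $O(\sqrt\kappa)$. This proves (13).

Now assume also that $\operatorname{diag}(\Gamma^2)\approx I$. For $p\ge1$ we then have
$$\langle W_p,XW_p\rangle=N^{-1}\mathbb E\operatorname{tr}(\Gamma X\Gamma)+o(1).$$
For $p=1$ this is (13). For the induction step, (13) gives $\langle W_{p+1},XW_{p+1}\rangle=\langle W_p,\Lambda W_p\rangle+o(1)$ with $\Lambda=\operatorname{diag}(\Gamma X\Gamma)$, and $N^{-1}\mathbb E\operatorname{tr}(\Gamma\Lambda\Gamma)=N^{-1}\mathbb E\operatorname{tr}\Lambda+o(1)$.

Taking $X=I$ and $X=(\Theta+\rho A)^2$, and using (13) again, we obtain for $p\ge1$
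$$B^*W_p\approx W_{p-1},\qquad\|W_p\|_2\to1,\qquad\|DW_p\|_2^2=\|Y\|_2^2+o(1). \tag{14}$$

Finally assume $Y\approx0$. Since $\|\rho A\|_2^2\le b^2\rho\to0$, we get
$$\mathcal KW_0\approx W_1+\Theta,\qquad\mathcal KW_p\approx W_{p+1}+W_{p-1}\quad(p\ge1).$$
The operator $\mathcal K$ commutes with right multiplication by $\Theta$, and by (4) it preserves $\approx$ in bounded degree. Induction gives
$$P_p(\mathcal K)I\approx\sum_{j=0}^pW_{p-j}\Theta^j.$$
Taking the inner product with $I$ proves (a). ∎

### B.2 Proof of Proposition 1(b)

The matrix $\Pi\Pi^\top$ dominates the projection onto its range, which contains the range of $K'$. Hence, for $g\ge0$ with $g(0)=0$,
$$n^{-1}\mathbb E\operatorname{tr}g(K')\le\int g\,d\nu_A. \tag{15}$$

**Small entries:** By (15), Jensen's inequality and the Mecke identity,
$$\int t^{4q}d\nu_A\ge\frac1n\mathbb E\sum_i\big((K'^2)_{ii}\big)^{2q}\ge\frac1N\sum_x\mathbb E\Big(\sum_yA_{xy}^2\xi_y\Big)^{2q}.$$
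Given $A$, the inner sum has nonnegative cumulants and variance $\rho\sum_yA_{xy}^4$. Keep only the pairings in the moment–cumulant formula and apply Jensen's inequality again. This shows that the right side is at least $(2q-1)!!\,\kappa^q$. The left side is at most $16^q+o(1)$. Since $q$ is arbitrary, $\kappa\to0$.

**Equal row lengths:** Applying (5) to the Chebyshev polynomials of Section 2 gives $\limsup a_p\le4$ for each $p$. Pass to any subsequence along which every $a_p$ converges, and let $f(t)=\sum_p(\lim a_p)t^p$. Letting $n\to\infty$ and then $\ell\to\infty$ in (6) gives $f'\ge f^2$ on $[0,1)$.

Thus $1/f(t)-(1-t)$ is nonincreasing. It vanishes at $0$ and has a nonnegative limit at $1$, so it vanishes identically. Hence $a_1\to1$. Since $a_1=N^{-1}\mathbb E\sum_x((\Gamma^2)_{xx})^2$,
$$\|\operatorname{diag}(\Gamma^2)-I\|_2^2=a_1-2a_0+1\to0 .$$
In particular, (14) holds.

**A norm bound on test matrices:** Call a sequence $V$ *tame* if its degree is bounded and $n^{-1}\mathbb E\|\widehat V\|_{S_q}^q=O(1)$ for every even $q\ge2$. The identity is tame, because $\|\Pi\|_{S_q}^q=\sum_x\xi_x^{q/2}$. By Hölder's inequality and (15), $\mathcal K$ preserves tameness.

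So does the map $V\mapsto V_t:=V(tz)$ for fixed $0<t\le1$. To see this, resample the points as in Lemma 2, and let $\widehat V'$ be $\widehat V$ evaluated on the new sample. The new multiplicities have the same law as the old ones. Let $J$ be the contraction that returns each retained row to its old position and fills the other old positions with zeros. Lemma 2 gives
$$\widehat{V_t}=t^{-1}\,\mathbb E[J\widehat V'\mid A,\Pi],$$
and Jensen's inequality applies.

By interpolation in $t$, the homogeneous parts of a tame sequence are tame. Hence each $W_p$, being the top part of $\mathcal K^pI$, is tame.

For tame $V$, split the spectrum of $K'$ at $\pm(2+\delta)$. Cauchy–Schwarz and (15) give
$$\|\mathcal KV\|_2^2\le(2+\delta)^2\|V\|_2^2+\Big(\int_{|t|>2+\delta}t^4d\nu_A\Big)^{1/2}\Big(n^{-1}\mathbb E\|\widehat V\|_{S_4}^4\Big)^{1/2}.$$
Since $\delta$ is arbitrary, $\|\mathcal KV\|_2^2\le4\|V\|_2^2+o(1)$.

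**The correlation identity:** As in Alon–Boppana arguments [22], we use a test vector and its alternating version. Apply the last bound to $V=W_1+\dots+W_\ell$, with $\ell\ge2$, and to $V(-z)$. The isometry $z\mapsto-z$ commutes with $D$ and anticommutes with $B+B^*$. The parallelogram law therefore gives
$$\|(B+B^*)V\|_2^2+\|DV\|_2^2\le4\|V\|_2^2+o(1).$$
By (14) and the orthogonality of different degrees, this reads
$$(4\ell-4)+\ell\|Y\|_2^2\le4\ell+o(1).$$
Letting $\ell\to\infty$ gives $Y\approx0$. ∎

### B.3 Concluding the argument

Rescale by a factor $1+o(1)$ so that $\|H_n\|\le2$. Then (1) holds with $\Omega=[-2,2]$ and $\eta\to0$, and (11) holds as before. By (2), (8) and (11), the models of Section 2 satisfy
$$\rho\to0,\qquad a_0\to1,\qquad N^{-1}\mathbb E\operatorname{tr}\Theta^p\to\int\theta^pd\mu.$$
By (3) and Proposition 1,
$$\int P_p\,d\nu_A\to\int\theta^p\,d\mu(\theta).$$
Since $|P_p|\le p+1$ on $[-2,2]$, the $p$-th moment of $\mu$ is at most $p+1$. Hence $\mu$ is supported in $[-1,1]$.

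The $P_p$ are orthonormal for $\nu_0$, and $\sum_p\theta^pP_p(t)=(1-\theta t+\theta^2)^{-1}$. Thus $\int P_p\,d\nu_\theta=\theta^p$ for $|\theta|<1$, and also for $\theta=\pm1$ by dominated convergence. It follows that $\nu_A$ converges to $\int\nu_\theta\,d\mu$ in moments, and hence weakly. By (3) the same weak limit holds for $\bar\nu_n$, and Lemma 3 gives convergence in probability.

For the last assertion of the theorem, take $H_n=K_n\mathbf 1\{\|K_n\|\le2+\delta_n\}$ with $\delta_n\to0$ sufficiently slowly. ∎

## C Proof of Theorem 4

Fix $n$. After appending an independent uniform variable to the data, we may assume that the space is atomless and that its $\sigma$-field is countably generated. It then has partitions into $N=2^j$ cells of equal mass for which the cell averages of $k$ and $h$ converge in $L^2$ as $j\to\infty$.

Let $A$ be the matrix of cell averages of $k$, with its diagonal replaced by the cell averages of $h$. Averaging does not increase $\sup|k|$, $\sup G(x,x)$ or $\|T\|$. Replacing the diagonal changes $\rho\|A\|$ and $\rho\sum_yA_{xy}^2$ by $O(\rho)$. Thus, for $N\ge n$, the matrix $A$ is a $b$-bounded model with $b$ independent of $n$, and $\|\Theta\|\le1$.

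As $N\to\infty$, the step kernel defined by $A$ converges boundedly in measure to $k$. Therefore $a_0\to n\mathbb Ek(x_1,x_2)^2$, and the quantities
$$\kappa,\qquad\|\operatorname{diag}(\Gamma^2)-I\|_2^2,\qquad\|Y\|_2^2$$
converge to the three expressions in the theorem. If $w_i$ is the cell of $x_i$, then $(A_{w_iw_j})_{i,j\le n}\to K$ in probability. As in the proof of (3), the expected spectral distribution of this matrix differs from $\nu_A$ by $O(\rho+n^{-1/2})$ on intervals.

Choose $N=N(n)$ so large that all these errors, and $\rho$, tend to zero as $n\to\infty$. The Lévy distance between $\nu_A$ and $\bar\nu_n$ then tends to zero, and the three conditions of the theorem are equivalent to (12).

Necessity is now Proposition 1(b). For sufficiency, pass to any subsequence along which the spectral distribution of $\Theta$ converges to some $\mu$ on $[-1,1]$. Proposition 1(a) and the computation in Appendix B.3 give $\nu_A\to\int\nu_\theta\,d\mu$, which is supported in $[-2,2]$. ∎
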